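\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,noadjust]{cite}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}

\newcommand{\rk}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\transp}{\mathsf{T}}
\newcommand{\nuc}[1]{\|#1\|_{1\ast}}
\newcommand{\etv}{e^{\mathrm{tv}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{The Price of Time Invariance in Model Order Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximation of a stable, linear, time-invariant discrete-time system by a linear model with $r$ states is considered. Such a model is customarily taken to be time-invariant as well. We determine how much this restriction can cost. For the $H_\infty$ (induced $\ell_2$) error, the worst-case ratio between the best time-invariant and the best time-varying model of order $r$ lies between $\sqrt r$ and $c\sqrt r$. The constant $c$ depends neither on the order of the system nor on its number of inputs and outputs. The lower bound only requires scalar systems and models of period two. For scalar systems, granting the time-invariant model $q<r$ additional states reduces the worst-case ratio to order $\sqrt{r/(q+1)}$ and no further. The upper bounds are obtained by rounding a convex relaxation of the rank constraint, whose worst-case gap is thereby determined up to a constant. For the Frobenius norm of the Hankel operator, we show that the $r\ast$ relaxation of Grussler, Rantzer and Giselsson bounds the error of all periodic models, so that a zero duality gap certifies optimality among them. On the infinite horizon, period two reduces the squared Frobenius error by a factor of order at least $\sqrt{r/\log r}$ for certain systems with two inputs and two outputs, and no periodic model gains more than a factor $2r+1$.
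\end{abstract}

\section{Introduction}
Model order reduction replaces a dynamical system by one with fewer states, which is cheaper to simulate or implement \cite{antoulas,zdg}. For a linear time-invariant system, the standard methods are balanced truncation \cite{enns} and Hankel norm approximation \cite{glover}, and the standard measure of their quality is the $H_\infty$ norm of the error. Minimizing this error is NP-hard \cite{nphard}, but there are convex relaxations, e.g. for scalar systems with a suboptimality factor that is linear in the reduced order \cite{megretski}.

All of these methods return a time-invariant model, and there are reasons to expect that nothing is lost. In Hankel norm, the optimal time-invariant model is optimal among all time-varying ones. Similarly, time-varying controllers of unrestricted order do not improve the optimal induced norm performance of a time-invariant plant \cite{feintuch,shamma}, although periodic controllers help with other objectives \cite{kpt}. The reduction of time-varying systems \cite{dewilde,lall,sandberg} and their approximation by time-invariant ones \cite{chenqiu} have also been studied. We are not aware of a result that determines what a time-varying model of the same order can gain when the system itself is time-invariant.

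The question is suggested by the work of Grussler, Rantzer and Giselsson \cite{grg}. They treat Frobenius norm approximation of Hankel matrices through the convex envelope of the rank constrained cost, and ask about error bounds and about the origin of a possible duality gap. A convex envelope replaces a matrix of rank $r$ by an average of such matrices, of which only the mean has to be Hankel. A time-varying model with $r$ states produces an average of exactly this kind. Any advantage of time variation therefore appears as a duality gap, and any procedure that rounds the relaxation limits this advantage.

In this work, both directions are pursued. Our main result is that, in discrete time and for the $H_\infty$ error, the worst-case advantage of time-varying models of order $r$ is of exact order $\sqrt r$ (see Corollary~\ref{cor:main}). The lower bound is given by an explicit scalar system and a model whose gains alternate between two values. The upper bound holds for all linear time-varying models and any number of inputs and outputs. For scalar systems, we also find the exact order of the trade-off between time variation and additional states. In the Frobenius norm setting of \cite{grg} with infinite horizon, the advantage is shown to be polynomially large as well, but there our upper and lower bounds do not match.

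Section~\ref{sec:back} fixes notation, poses the problem and recalls two known results. The convex relaxation and its rounding are the subject of Section~\ref{sec:avg}, and the matching periodic models are constructed in Section~\ref{sec:per}. Section~\ref{sec:frob} deals with the Frobenius norm, and Section~\ref{sec:con} lists what remains open. Longer proofs are collected in the appendix.

\section{Background}
\label{sec:back}
\subsection{Notations}
Signals are real, vector-valued and square summable over $\mathbb Z$. A \emph{model} is a bounded causal linear operator
$$(\hat Gu)_t=\sum_{s\le t}h(t,s)u_s .$$
It is \emph{scalar} if it has one input and one output. Induced $\ell_2$ norms are denoted by $\|\cdot\|$. The \emph{Hankel operator at time $t$} is
$$H_t(\hat G):=\big(h(t+i,\,t-1-j)\big)_{i,j\ge0},$$
and it satisfies $\|H_t(\hat G)\|\le\|\hat G\|$. Its rank is the least possible dimension of $x_t$ in a realization
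$$x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+D_tu_t$$
(see \cite{dewilde}). Accordingly, the \emph{order} of $\hat G$ is $\sup_t\rk H_t(\hat G)$.

A model has \emph{period} $p$ if $h(t+p,s+p)=h(t,s)$, and is \emph{time-invariant} if it has period one. A time-invariant model is identified with its transfer function $G(z)=\sum_{k\ge0}h_kz^k$, where $z$ stands for the unit \emph{delay}. Then $\|G\|$ is the $H_\infty$ norm and $H_t(G)=H(G):=(h_{i+j+1})_{i,j\geq 0}$. We write $G^\sim(z):=G(1/z)^\transp$. A \emph{plant} is a time-invariant model of finite order. Its \emph{modes} are the eigenvalues of $A$ in a minimal realization, and lie in the open unit disc.

For a compact operator $M$ with singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, the Frobenius norm is $\|M\|_F$ and the nuclear norm is $\nuc M$. The \emph{tail}
$$\tau_k(M):=\sum_{i>k}\sigma_i(M)$$
is the nuclear norm distance from $M$ to the operators of rank at most $k$. We abbreviate $\sigma_i(G):=\sigma_i(H(G))$ and $\tau_k(G):=\tau_k(H(G))$. Finally, $c,c_0,c_1,\dots$ denote absolute constants.

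\subsection{Problem}
For time-invariant $G$, let
\begin{align*}
e_r(G)&:=\inf\{\|G-\hat G\|:\ \hat G\text{ is a time-invariant model of order at most }r\},\\
\etv_r(G)&:=\inf\{\|G-\hat G\|:\ \hat G\text{ is a model of order at most }r\}.
\end{align*}
Comparing Hankel operators gives $\sigma_{r+1}(G)\le\etv_r(G)\le e_r(G)$.

\begin{prob}
\label{prob:main}
For $r\ge1$, determine the price of time invariance
$$\pi(r):=\sup_G\frac{e_r(G)}{\etv_r(G)},$$
where $G$ ranges over all plants of order greater than $r$, with any number of inputs and outputs.
\end{prob}

\subsection{Rational Approximation}
Two classical results will be used. The first is Glover's description of optimal Hankel norm approximations (see \cite[Sections 6, 7 and 9]{glover} or \cite[Chapter 8]{zdg}), carried over to discrete time by the bilinear transformation.

\begin{prop}
\label{prop:glover}
For every plant $G$ and $k\ge0$, there are plants $G_1$ and $F$ such that $G_1$ has order at most $k$ and
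$$\sup_{|z|=1}\|G(z)-G_1(z)-F^\sim(z)\|\le\sigma_{k+1}(G),\qquad \sigma_i(F)\le\sigma_{k+i}(G)\quad\text{for all } i\ge1 .$$
In particular, $\|H(G-G_1)\|\le\sigma_{k+1}(G)$.
\end{prop}

The second is due to Pekarskii \cite{pekarskii}. It is only needed for the upper bound with additional states.

\begin{prop}
\label{prop:pek}
Let $f$ be a scalar analytic function on the unit disc with $f'$ in the Hardy space $H_1$. For every $\ell\ge1$, there is a complex rational function of degree at most $\ell$ that differs from $f$ by at most $c_0\|f'\|_{H_1}/\ell$ on the closed disc.
\end{prop}

\section{The Averaging Approach}
\label{sec:avg}
Let $G$ be a plant and $N:=H(G)$. For $\gamma>0$, let $\mathcal K_\gamma$ be the closure, in the weak operator topology, of the convex hull of
\begin{equation}
\label{eq:set}
\{K:\ \rk K\le r,\ \|N-K\|\le\gamma\}.
\end{equation}
The operators $K$ need not be Hankel. We relax the model reduction problem to
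\begin{equation}
\label{eq:relax}
\rho_r(G):=\inf\{\gamma>0:\ \|G-\bar G\|\le\gamma\text{ and }H(\bar G)\in\mathcal K_\gamma\text{ for some time-invariant }\bar G\}.
\end{equation}
For fixed $\gamma$, this is a convex feasibility problem in $\bar G$. Averaging over time, as in \cite{shamma}, shows that it also relaxes the time-varying problem.

\begin{lem}
\label{lem:avg}
Every plant satisfies $\rho_r(G)\le\etv_r(G)$.
\end{lem}
\begin{proof}
Let $\hat G$ have order at most $r$ and $\|G-\hat G\|\le\gamma$. Its translates $\hat G_t$, with kernels $h(\cdot+t,\cdot+t)$, have the same distance to $G$, and $H_0(\hat G_t)=H_t(\hat G)$ belongs to \eqref{eq:set}. The means $\frac1p\sum_{t=1}^p\hat G_t$ are bounded, so a subsequence converges weakly to a model $\bar G$ with $\|G-\bar G\|\le\gamma$ and $H_0(\bar G)\in\mathcal K_\gamma$. A translation by one step changes the $p$th mean by at most $2\|\hat G\|/p$. Hence $\bar G$ is time-invariant.
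\end{proof}

The order of $\bar G$ may be infinite. However, its tail can only be heavy if some of its leading $r$ singular values are small.

\begin{lem}
\label{lem:tail}
Let $r\geq1$, $M\in\mathcal K_1$, $\tau:=\tau_r(M)$ and $m:=\lfloor\tau/12\rfloor$. Then
$$\sigma_{r+1}(M)\le2,\qquad \tau\le4r,\qquad \tau\,\sigma_{r-m}(M)\le12r .$$
\end{lem}

This is proved in Appendix~\ref{app:tail}. The states that carry the small singular values can be given up and spent on the tail instead. The next result quantifies the effect of $j$ such states. For $j=0$, it is the familiar tail bound of \cite{enns,glover} up to a constant.

\begin{prop}
\label{prop:round}
Let $G$ be a time-invariant model with $\nuc{H(G)}<\infty$, and let $k,j\ge0$. Then
\begin{equation}
\label{eq:round}
e_{k+j}(G)\le2\sigma_{k+1}(G)+c_1\frac{\tau_k(G)}{(j+1)^\alpha}
\end{equation}
holds with $\alpha=1/2$. If $G$ is scalar, it holds with $\alpha=1$.
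\end{prop}

For a proof, see Appendix~\ref{app:round}. Together, these results bound the gap of the relaxation.

\begin{thm}
\label{thm:upper}
Let $G$ be a plant with any number of inputs and outputs, and let $r\ge1$. Then
\begin{equation}
\label{eq:upper}
\rho_r(G)\le\etv_r(G)\le e_r(G)\le c\sqrt r\,\rho_r(G).
\end{equation}
If $G$ is scalar and $0\le q<r$, then
\begin{equation}
\label{eq:upperq}
e_{r+q}(G)\le c\sqrt{\frac r{q+1}}\;\rho_r(G).
\end{equation}
\end{thm}
\begin{proof}
The first inequality is Lemma~\ref{lem:avg}. Let $(\gamma,\bar G)$ be feasible in \eqref{eq:relax}. After scaling, $\gamma=1$. Define $\tau$ and $m$ as in Lemma~\ref{lem:tail} for $M=H(\bar G)$. Since $e_{r+q}(G)\le1+e_{r+q}(\bar G)$, it suffices to approximate $\bar G$, for which we use \eqref{eq:round}.

If $\tau\le\sqrt r$, then $k=r$ and $j=0$ give $e_r(\bar G)\le4+c_1\sqrt r$. Otherwise, take
$$j=\Big\lfloor\frac{\tau^2}{48r}\Big\rfloor,\qquad k=r-j .$$
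Because $\tau\le4r$, we have $j\le m$. Therefore
$$\sigma_{k+1}(M)\le\frac{12r}\tau\le12\sqrt r,\qquad \tau_k(M)\le\tau+\frac{12r}{\tau}j\le\frac54\tau,\qquad \sqrt{j+1}\ge\frac{\tau}{\sqrt{48r}} .$$
This yields $e_r(\bar G)\le(24+9c_1)\sqrt r$ and proves \eqref{eq:upper}.

In the scalar case, let $\theta:=\sqrt{r/(q+1)}\ge1$. If $\tau\le(q+1)\theta$, then $k=r$ and $j=q$ give $e_{r+q}(\bar G)\le4+c_1\theta$. Otherwise $12r/\tau\le12\theta$, and we take $k=r-m$ and $j=m$. Then $\sigma_{k+1}(M)\le12\theta$ and
$$\frac{\tau_k(M)}{m+1}\le\frac{12\theta m+\tau}{m+1}\le12\theta+12 .$$
Thus $e_{r+q}(\bar G)\le e_r(\bar G)\le24(1+c_1)\theta$, which proves \eqref{eq:upperq}.
\end{proof}

\section{Periodic Models}
\label{sec:per}
Next we show that Theorem~\ref{thm:upper} cannot be improved beyond the constant. The construction rests on the identity
\begin{equation}
\label{eq:mid}
\begin{pmatrix}S&0\\0&1/S\end{pmatrix}=\frac12\begin{pmatrix}S&1\\1&1/S\end{pmatrix}+\frac12\begin{pmatrix}S&-1\\-1&1/S\end{pmatrix},
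\end{equation}
in which both matrices on the right have rank one. By alternating its gains, a single state can reproduce a mode of gain $S$ at frequency $0$ together with a mode of gain $1/S$ at frequency $\pi$. In exchange, the two frequencies are coupled with gain $\pm1$. Over $r$ states, the weak modes add up to $r/S$, whereas the couplings cancel if their signs alternate.

Let $0\le q<r$ and $0<\eta\le1/4$. For $i=1,\dots,r$, define
$$S:=\sqrt{\Big\lfloor\frac r{q+1}\Big\rfloor},\qquad \beta_i:=\eta^{4i},\qquad g_i(z):=\frac{\beta_iz}{1-(1-\beta_i)z}.$$
Sums of low-pass filters with widely separated bandwidths are the usual examples for the tightness of the tail bound (see \cite[Chapter 7]{zdg}). Our plant consists of two such sums,
\begin{equation}
\label{eq:plant}
G(z)=S\sum_{i=1}^rg_i(z)+\frac1S\sum_{i=1}^rg_i(-z),
\end{equation}
and has order $2r$. With $w_{i,t}:=\sqrt S-(-1)^{i+t}/\sqrt S$, the reduced model $\hat G$ is
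\begin{equation}
\label{eq:model}
x_{i,t+1}=(1-\beta_i)x_{i,t}+\beta_iw_{i,t}u_t,\qquad y_t=\sum_{i=1}^rw_{i,t}x_{i,t}-\frac{(-1)^t}2u_t .
\end{equation}
It is exponentially stable, has period two and uses $r$ states.

\begin{thm}
\label{thm:lower}
The plant \eqref{eq:plant} and the model \eqref{eq:model} satisfy
$$\|G-\hat G\|\le\frac12+O(\eta),\qquad e_{r+q}(G)\ge\frac12\sqrt{\Big\lfloor\frac r{q+1}\Big\rfloor}-O(\eta),$$
where the implied constants depend only on $r$.
\end{thm}

The proof is in Appendix~\ref{app:lower}. Letting $\eta\to0$ and invoking Theorem~\ref{thm:upper} settles Problem~\ref{prob:main} up to a constant.

\begin{cor}
\label{cor:main}
For all $r\ge1$,
$$\sqrt r\le\pi(r)\le c\sqrt r .$$
For $0\le q<r$ and with $G$ ranging over the scalar plants of order greater than $r$,
$$\sqrt{\Big\lfloor\frac r{q+1}\Big\rfloor}\le\sup_G\frac{e_{r+q}(G)}{\etv_r(G)}\le c\sqrt{\frac r{q+1}} .$$
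Both statements remain true if $\etv_r(G)$ is replaced by $\rho_r(G)$, or by the infimal error among models of order at most $r$ and period two.
\end{cor}

Thus, in the worst case, period two is as good as arbitrary time variation up to a constant, and a time-invariant model needs a number of additional states proportional to $r$ to come within a fixed factor. Moreover, no lower bound on $e_r(G)$ that is also valid for models of period two can have a worst-case gap below $\sqrt r$.

\section{The $r\ast$ Approach}
\label{sec:frob}
We now turn to the setting of \cite{grg}. For real $r\ge0$, let
$$\|Y\|_r^2:=\sum_{i=1}^{\lfloor r\rfloor}\sigma_i^2(Y)+(r-\lfloor r\rfloor)\,\sigma^2_{\lfloor r\rfloor+1}(Y),$$
and for $r\geq1$ let $\|\cdot\|_{r\ast}$ be the dual norm. For a plant $G$ and $N=H(G)$, the relaxation proposed in \cite{grg} has, up to a factor two, the value
$$v_r(G):=\inf_{M\text{ Hankel}}\Big[\|M\|_{r\ast}^2-2\langle N,M\rangle+\|N\|_F^2\Big].$$
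The squared Frobenius error of a model of period $p$ is taken to be
$$J(\hat G):=\frac1p\sum_{t=1}^p\|N-H_t(\hat G)\|_F^2 .$$
For $p=1$, this is the cost in \cite{grg}. A \emph{finite horizon} means that all operators are truncated to a fixed number of leading block rows and columns.

\begin{prop}
\label{prop:frob}
Let $r\ge1$ be real, and let $\hat G$ have period $p$ and $\frac1p\sum_{t=1}^p\rk H_t(\hat G)\le r$. Then $J(\hat G)\ge v_r(G)$ on every finite or infinite horizon. If $r$ is an integer and the horizon is infinite, then there is a time-invariant model $G_1$ of order at most $r$ with $J(G_1)\le(2r+1)v_r(G)$.
\end{prop}
\begin{proof}
Let $K_t:=H_t(\hat G)$ have rank $r_t$. By periodicity, $M:=\frac1p\sum_tK_t$ is Hankel. Since $\|Y\|_r^2$ is concave and non-decreasing in $r$, the Cauchy--Schwarz inequality gives, for all $Y$,
$$\langle Y,M\rangle\le\frac1p\sum_t\|Y\|_{r_t}\|K_t\|_F\le\|Y\|_r\Big(\frac1p\sum_t\|K_t\|_F^2\Big)^{1/2}.$$
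Hence $\|M\|_{r\ast}^2\le\frac1p\sum_t\|K_t\|_F^2$, and the first claim follows by expanding $J(\hat G)$.

Next, $\|M\|_{r\ast}^2-2\langle N,M\rangle\ge-\|N\|_r^2$ for all $M$, so $v_r(G)\ge\sum_{i>r}\sigma_i^2(N)$. Take $G_1$ from Proposition~\ref{prop:glover} with $k=r$, and let $E:=H(G-G_1)$. Then $\sigma_i(E)\le\sigma_{r+1}(N)$ and $\sigma_{i+r}(E)\le\sigma_i(N)$ for all $i$. Therefore $\|E\|_F^2\le2r\sigma_{r+1}^2(N)+\sum_{i>r}\sigma_i^2(N)\le(2r+1)v_r(G)$.
\end{proof}

A zero duality gap therefore rules out any improvement by periodic models. This applies to the example in \cite{grg}, where a zero gap was observed numerically for all reduced orders. Further, the real-valued parameter $r$ of \cite{grg} can be read as a mean state dimension.

The bound can be attained in the presence of a gap. Let $G=z^d$ and let $1\le r<d$ be an integer, so that $v_r(G)\ge d-r$. The model that delays $r$ out of every $d$ consecutive samples and discards the others has order $r$ and $J=d-r$. No time-invariant model of order at most $r$ attains this value on the infinite horizon. Its Hankel operator $K$ would have to be a truncated singular value decomposition of $N$, so that $K$ has finite support and $\langle N,K\rangle=r$. But finite support and $\rk K\le r$ force the impulse response to vanish after lag $r$, which gives $\langle N,K\rangle=0$.

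The advantage of periodic models, and with it the duality gap, can again be polynomially large.

\begin{thm}
\label{thm:frob}
Let $n$ be a positive multiple of four and $r=n+1$. There is a plant with two inputs and two outputs such that, on the infinite horizon, every time-invariant model $R$ of order at most $r$ and some model $\hat G$ of order at most $r$ and period two satisfy
$$J(R)\ge\frac n{32},\qquad J(\hat G)\le\sqrt{28\,n\,(2+\ln n)} .$$
\end{thm}

The plant is constructed in Appendix~\ref{app:frob}.

\section{Conclusion}
\label{sec:con}
Requiring the reduced model of a time-invariant plant to be time-invariant can increase the $H_\infty$ error by a factor of order $\sqrt r$, and never by more. Both bounds come from averages of low-rank matrices: time variation realizes the average \eqref{eq:mid}, and Lemma~\ref{lem:tail} limits what any average can achieve. In the Frobenius norm, time variation is one source of the duality gap in \cite{grg}, although we do not claim that it is the only one.

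Several questions remain. For the squared Frobenius error on the infinite horizon, we have only located the price between the orders $\sqrt{r/\log r}$ and $r$. The $H_2$ norm has not been treated. The relaxation \eqref{eq:relax} is infinite-dimensional, and no claim is made about the cost of solving it. Finally, the plant \eqref{eq:plant} has $r$ widely separated time scales, and it would be useful to know how much periodic models gain on plants from applications.

\appendix
\subsection{Blaschke Products}
\label{app:bl}
We collect some standard facts (see, e.g., \cite{peller}). Sequences are identified with power series, and integrals and inner products on the unit circle refer to normalized arc length. If $f$ is a scalar plant with singular value decomposition $H(f)=\sum_l\sigma_lu_lv_l^\transp$, then for $u,v\in H_2$ with real coefficients,
\begin{equation}
\label{eq:hank}
\langle H(f)v,u\rangle=\langle f,zuv\rangle,\qquad\|H(f)\|_F^2=\sum_{k\ge1}kf_k^2,\qquad f'(z)=\sum_l\sigma_lu_l(z)v_l(z).
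\end{equation}
Let $b(z)=\prod_\lambda\frac{z-\lambda}{1-\bar\lambda z}$ be a finite Blaschke product whose zeros are closed under conjugation. On the unit circle, the derivative of its argument is
$$|b'(z)|=\sum_\lambda\frac{1-|\lambda|^2}{|z-\lambda|^2}.$$
The functions $z^ib$, $i\ge0$, form an orthonormal basis of $bH_2$. The operator $H(b)$ is a partial isometry of rank $\deg b$ with kernel $bH_2$ and range $H_2\ominus bH_2$. Every orthonormal basis $\{u_l\}$ of this range satisfies $\sum_l|u_l|^2=|b'|$ on the circle.

If the zeros of $b$ are the modes of a scalar plant $R$, then $H(R)$ has the same kernel and range as $H(b)$. The last identity in \eqref{eq:hank} then gives the Bernstein inequality for rational functions (see \cite[Section 7.1]{borwein}),
\begin{equation}
\label{eq:bern}
|R'(z)|\le\|R\|\sum_\lambda\frac{1-|\lambda|^2}{|z-\lambda|^2},\qquad|z|=1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tail}}
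\label{app:tail}
\begin{proof}
Since \eqref{eq:set} is non-empty, $\sigma_{r+1}(N)\le1$. Also $\|N-M\|\le1$, so $\sigma_i(M)\le\sigma_i(N)+1$ for all $i$. This gives the first claim. Below, $K$ denotes an arbitrary element of \eqref{eq:set}. Nuclear norm balls are convex and weakly closed, so nuclear norm bounds that hold for all $K$ pass to $M$.

Let $N_r$ be a best approximation of $N$ of rank at most $r$. Then $K-N_r$ has rank at most $2r$ and norm at most $2$. Hence $\tau\le\nuc{M-N_r}\le4r$. In particular, $k:=r-m\ge1$. If $\sigma_k(N)<2$, then $\tau\sigma_k(M)\le4r\cdot3$, and we are done.

Assume therefore that $\delta:=\sigma_k(N)-1\ge1$. Partition all operators according to the leading $k$ left and right singular vectors of $N$, so that $N=\diag(N_{11},N_{22})$. If $\|N-X\|\le1$, then $\|X_{11}^{-1}\|\le1/\delta$ and $\|X_{12}\|,\|X_{21}\|\le1$. Thus
$$Q(X):=X_{21}X_{11}^{-1}X_{12}$$
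has norm at most $1/\delta$ and nuclear norm at most $k/\delta$. Moreover, $X$ is the sum of an operator of rank $k$ and $\diag(0,X_{22}-Q(X))$, and
\begin{equation}
\label{eq:schur}
\rk X=k+\rk(X_{22}-Q(X)).
\end{equation}
Let $N'$ be a best approximation of $N_{22}$ of rank at most $m$, so that $\|N_{22}-N'\|=\sigma_{r+1}(N)\le1$. By \eqref{eq:schur}, $K_{22}-Q(K)-N'$ has rank at most $2m$, and its norm is at most $3$. Consequently,
$$\nuc{K_{22}-N'}\le6m+\frac k\delta ,$$
and the same bound holds for $M_{22}-N'$. Now $M$ differs from an operator of rank at most $k+m=r$ by $\diag(0,M_{22}-Q(M)-N')$. Therefore
$$\tau\le6m+\frac{2k}\delta\le\frac\tau2+\frac{2r}\delta .$$
It follows that $\tau\delta\le4r$ and $\tau\sigma_k(M)\le\tau(\delta+2)\le12r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}
\label{app:round}
We start with $k=0$. The argument combines the atomic decomposition of nuclear Hankel operators \cite{coifman,bonsall,peller} with Maurey's sampling method \cite{pisier}. The decomposition is derived in full, since the constants must not depend on the number of inputs and outputs.

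\begin{lem}
\label{lem:sample}
Let $F$ be a time-invariant model with $\nu:=\nuc{H(F)}<\infty$. Then $\|F-F(0)\|\le6\nu$ and $e_j(F)\le216\nu/\sqrt{j+1}$ for all $j\ge0$. If $F$ is a scalar plant, then $e_j(F)\le c_2\nu/(j+1)$.
\end{lem}
\begin{proof}
Let $H(F)=\sum_l\sigma_lu_lv_l^\transp$ be a singular value decomposition. For a vector-valued sequence $u$, put $\tilde u(w):=\sum_i(i+1)u_iw^i$, and let $dA$ be normalized area on the unit disc. Then
$$\int\|\tilde u(w)\|^2(1-|w|^2)\,dA=\sum_i\frac{i+1}{i+2}\|u_i\|^2\le\|u\|^2$$
and
$$\sum_l\sigma_l\tilde u_l(w)\tilde v_l(w)^\transp=\sum_{k\ge1}\frac{k(k+1)(k+2)}6f_kw^{k-1}.$$
Define $\phi_w(z):=(1-|w|^2)z/(1-\bar wz)$. Since $\int(1-|w|^2)^2|w|^{2k-2}dA=\frac2{k(k+1)(k+2)}$, comparing Taylor coefficients gives
$$F(z)-F(0)=3\sum_l\sigma_l\int\tilde u_l(w)\tilde v_l(w)^\transp(1-|w|^2)\,\phi_w(z)\,dA(w).$$
By the Cauchy--Schwarz inequality, the matrix weights in this representation have total Frobenius norm at most $3\nu$. Hence
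\begin{equation}
\label{eq:atom}
F-F(0)=3\nu\,\E[X\phi_w]
\end{equation}
for a random point $w$ and a random complex matrix $X$ with $\rk X\le1$ and $\|X\|_F\le1$. As $|\phi_w|\le2$ on the closed disc, the first claim follows. It also covers $j\le1$.

Let $j\ge2$ and $\ell:=\lfloor j/2\rfloor\ge(j+1)/4$. Take independent copies $(X_i,w_i)$, $i=1,\dots,\ell$, and independent random signs $\varepsilon_i$. By symmetrization,
\begin{equation}
\label{eq:symm}
\E\Big\|\frac1\ell\sum_iX_i\phi_{w_i}-\E[X\phi_w]\Big\|\le\frac2\ell\,\E\sup_{|z|=1}\Big\|\sum_i\varepsilon_iX_i\phi_{w_i}(z)\Big\|_F .
\end{equation}
Fix the pairs $(X_i,w_i)$. On the circle, $|\phi_w'|$ is a Poisson kernel, so $\omega\mapsto\phi_{w_i}(e^{\iu\omega})$ has total variation $2\pi$ on $[0,2\pi]$. It is therefore the expectation of a random step function $a_i\mathbf 1_{\{\omega\ge\omega_i\}}$ with $|a_i|\le2+2\pi<9$. By Jensen's inequality, it suffices to bound the last expectation in \eqref{eq:symm} for fixed step functions of this form. After sorting the $\omega_i$, the supremum is at most the largest norm of a partial sum of $\sum_i\varepsilon_ia_iX_i$. By Doob's inequality, its expectation is at most $18\sqrt\ell$.

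Together with \eqref{eq:atom}, this yields a stable complex rational function $\Phi$ of McMillan degree at most $\ell$ with $\|F-\Phi\|\le108\nu/\sqrt\ell\le216\nu/\sqrt{j+1}$. The real plant $\frac12\big(\Phi(z)+\overline{\Phi(\bar z)}\big)$ has order at most $j$ and no larger error.

For a scalar plant, $\|F'\|_{H_1}\le\nu$ by \eqref{eq:hank}, and we take $\Phi$ from Proposition~\ref{prop:pek} instead.
\end{proof}

Glover obtains his error bound by replacing the anticausal part in Proposition~\ref{prop:glover} with a constant. We replace it with a causal system of order $j$.

\begin{proof}[Proof of Proposition~\ref{prop:round}]
First let $G$ be a plant, and take $G_1$ and $F$ from Proposition~\ref{prop:glover}. Then $\sigma_1(F)\le\sigma_{k+1}(G)$ and $\nuc{H(F)}\le\tau_k(G)$. By Lemma~\ref{lem:sample}, there is a plant $F_1$ of order at most $j$ with
$$\|F-F_1\|\le\delta:=c_3\frac{\tau_k(G)}{(j+1)^\alpha}.$$
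Apply Proposition~\ref{prop:glover} to $F_1$ with $k=0$. This gives a constant $D$ and a plant $F_2$ such that, on the unit circle,
$$\|F_1^\sim(z)-D^\transp-F_2(z)\|\le\sigma_1(F_1)\le\sigma_{k+1}(G)+\delta .$$
Since $\sigma_{j+1}(F_2)\le\sigma_{j+1}(F_1)=0$, the order of $F_2$ is at most $j$. Hence $G_1+D^\transp+F_2$ has order at most $k+j$, and its distance to $G$ is at most $2\sigma_{k+1}(G)+2\delta$.

For general $G$, the Hankel operator of $G(e^{\iu\omega}z)$ is $e^{\iu\omega}U_\omega H(G)U_\omega$ with $U_\omega=\diag(I,e^{\iu\omega}I,e^{2\iu\omega}I,\dots)$. It is continuous in $\omega$ with respect to the nuclear norm. Thus the Hankel operators of the Fej\'er means of $G$ converge to $H(G)$ in nuclear norm. By the first claim of Lemma~\ref{lem:sample}, the means also converge to $G$ in $H_\infty$ norm. They are plants, and both sides of \eqref{eq:round} pass to the limit.
\end{proof}

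\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\begin{proof}
For $|z|=1$, we have $|1-(1-\beta_i)z|^2=\beta_i^2+(1-\beta_i)|1-z|^2$. Also, $g_i$ maps the unit circle onto the circle with diameter $[-\beta_i/(2-\beta_i),1]$. Hence
\begin{equation}
\label{eq:g}
|g_i(z)|\le\min\Big\{1,\frac{2\beta_i}{|1-z|}\Big\},\qquad|1-g_i(z)|\le\frac{|1-z|}{\beta_i},\qquad\Big|g_i(z)-\frac12\Big|\le\frac12+\beta_i .
\end{equation}
Define the adjacent annuli
$$\mathcal A_i:=\{\lambda\in\mathbb C:\ \eta^2\beta_i<|1-\lambda|\le\eta^{-2}\beta_i\},\qquad i=1,\dots,r .$$
The $2r$ sets $\pm\mathcal A_i$ are pairwise disjoint.

\emph{The periodic model.} Let $\Omega$ denote multiplication by $(-1)^t$. It is unitary, $\Omega^2=I$, and $\Omega f(z)\Omega=f(-z)$ for every time-invariant $f$. With $\varepsilon_i:=(-1)^{i+1}$, the model \eqref{eq:model} reads
$$\hat G=\sum_{i=1}^r\Big(\sqrt S+\frac{\varepsilon_i}{\sqrt S}\Omega\Big)g_i\Big(\sqrt S+\frac{\varepsilon_i}{\sqrt S}\Omega\Big)-\frac12\Omega=G+\Omega\Big(a(z)+a(-z)-\frac12\Big),$$
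where $a:=\sum_i\varepsilon_ig_i$. The last factor is even in $z$, so it suffices to bound it for $|z|=1$ and $\operatorname{Re}z\ge0$. There $a(-z)=O(\eta)$ by \eqref{eq:g}. Choose $i$ with $z\in\mathcal A_i$. If $|1-z|$ is too large or too small for this, take $i=1$ or $i=r$, respectively. By \eqref{eq:g}, $g_l(z)=1+O(\eta)$ for $l<i$ and $g_l(z)=O(\eta)$ for $l>i$. Thus, up to $O(\eta)$, the value $a(z)$ equals $g_i(z)$ for odd $i$ and $1-g_i(z)$ for even $i$. In both cases $|a(z)-\frac12|\le\frac12+O(\eta)$, which proves the first claim.

\emph{Time-invariant models.} Let $R$ be a plant of order at most $r+q$. We may assume that $\|G-R\|\le S$, so that $\|R\|\le3rS$. We claim that there is an index interval $\{i,\dots,i'\}$ of one of the following two kinds:
\begin{enumerate}
\item $i'=i$, and $\mathcal A_i$ contains no mode of $R$;
\item $i'=i+S^2-1$, and $-(\mathcal A_i\cup\dots\cup\mathcal A_{i'})$ contains no mode of $R$.
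\end{enumerate}
Indeed, if there is none of the first kind, then at most $q$ modes lie in the sets $-\mathcal A_l$. But $\{1,\dots,r\}$ contains $q+1$ disjoint intervals of length $S^2$.

Let $\zeta,\zeta'$ be the points of the upper unit circle with
$$|1-\zeta|=\beta_i/\eta,\qquad|1-\zeta'|=\eta\beta_{i'} .$$
By \eqref{eq:g}, the difference $g_l(\zeta')-g_l(\zeta)$ equals $1+O(\eta)$ for $i\le l\le i'$ and $O(\eta)$ otherwise. Further, $g_l(-\zeta)$ and $g_l(-\zeta')$ are $O(\eta)$ for all $l$. Taking the upper sign in the first case and the lower sign in the second, we obtain
\begin{equation}
\label{eq:jump}
G(\pm\zeta')-G(\pm\zeta)=S+O(\eta).
\end{equation}
On the short arc from $\zeta'$ to $\zeta$, use $x=|1-z|$ as a parameter. The arc length element is at most $2\,dx$. Let $\lambda$ be a mode of $R(\pm z)$, and put $d:=|1-\lambda|$, so that $1-|\lambda|^2\le2d$. By the choice of the interval, either $d>\eta^{-2}\beta_i$ or $d\le\eta^2\beta_{i'}$. Accordingly, either $|z-\lambda|\ge d/2$ or $|z-\lambda|\ge x/2$ on the arc. The term of $\lambda$ in \eqref{eq:bern} is then at most $8/d$ or $8d/x^2$, respectively, and in both cases its integral with respect to arc length is at most $16\eta$. Therefore
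$$|R(\pm\zeta')-R(\pm\zeta)|\le16\eta\,(r+q)\|R\|=O(\eta).$$
Comparison with \eqref{eq:jump} gives $2\|G-R\|\ge S-O(\eta)$, uniformly in $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frob}}
\label{app:frob}
\begin{proof}
Let $\mu:=n^{-1/2}$. The roots of $z^n+\mu$ are symmetric about both axes and avoid the imaginary axis. Let $b_1$ and $b_2$ be the Blaschke products of the roots with positive and negative real part, respectively. Both have real coefficients and even degree $n/2$, and
$$b_1(-z)=b_2(z),\qquad b:=b_1b_2=\frac{z^n+\mu}{1+\mu z^n}.$$
The plant is
$$G:=\begin{pmatrix}z^2b&10n\,b_1\\10n\,b_2&0\end{pmatrix}.$$
Write $N=H(G)=N_0+10nN_1$, where $N_0$ stems from the upper left entry. Then $\|N_0\|\le1$, and $N_1$ is a partial isometry of rank $n$. For an operator $K$ between the same spaces, with block $K^{(1,1)}$ from the first input to the first output, define
$$[K]:=\big(\langle K^{(1,1)}z^jb_2,\,z^ib_1\rangle\big)_{i,j\ge0}.$$
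This is a compression of $K$ to orthonormal vectors in the kernels of $N_1$ and $N_1^\transp$. By \eqref{eq:hank}, $[N]_{ij}=1$ if $i+j=1$, and $[N]_{ij}=0$ otherwise.

\emph{Time-invariant models.} Let $K=H(R)$ have rank at most $n+1$. We may assume $J(R)\le n$, so that $\|K-10nN_1\|\le2\sqrt n$. Partition $K$ according to the non-zero and zero singular values of $N_1$. As in \eqref{eq:schur}, the distance from $K_{22}$ to the operators of rank at most one is bounded by
$$\|K_{21}K_{11}^{-1}K_{12}\|\le\frac{4n}{10n-2\sqrt n}\le\frac12 .$$
Hence the leading $2\times2$ block of $[K]$ has second singular value at most $1/2$, while that of $[N]$ has second singular value one. So $|[N-K]_{ij}|\ge1/4$ for some $i,j\in\{0,1\}$. With $f$ the upper left entry of $G-R$, this entry equals $\langle f,z^{i+j+1}b\rangle$. The function $b$ has unit $H_2$ norm, constant term $\mu$, and no other term of degree below $n$. By the Cauchy--Schwarz inequality,
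$$\frac1{16}\le\Big(\mu^2+\frac1n\Big)\sum_{k\ge1}kf_k^2\le\frac2nJ(R).$$

\emph{The periodic model.} Let $B:=z^2b_2^2$ and $\Delta:=\exp\int\ln|B'|$. Let $\psi$ be the outer spectral factor with $|\psi|^2=\Delta/|B'|$ and $\psi(0)=1$, i.e., Szeg\H{o}'s extremal function for the weight $|B'|$. It is real, rational and stable. Let $e$ be the causal part of $\varphi:=B\bar\psi$, and define
$$\hat G:=G+\begin{pmatrix}\Omega e&0\\0&0\end{pmatrix},$$
where $\Omega$ is again multiplication by $(-1)^t$. This model has period two. The entries of $H_t(\Omega e)$ are $(-1)^{t+i}e_{i+j+1}$. Using $b_1(-z)=b_2(z)$, we get
$$[H_t(\hat G)-N]_{ij}=(-1)^{t+i}\langle e,z^{i+j+1}b_2^2\rangle=(-1)^{t+i}\psi_{1-i-j},$$
where $\psi_k=0$ for $k<0$. Thus $[H_t(\hat G)]$ vanishes outside its leading block
$$\begin{pmatrix}(-1)^t\psi_1&1+(-1)^t\\1-(-1)^t&0\end{pmatrix},$$
which has rank one. Compressing the first output to $b_1H_2$ and the first input to $b_2H_2$ lowers the rank of $H_t(\hat G)$ by at most $n$, and annihilates both off-diagonal blocks. Hence $\hat G$ has order at most $n+1$.

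It remains to bound $J(\hat G)=\sum_{k\ge1}k\varphi_k^2$. Differentiating $\varphi$ along the circle gives
$$\sum_{k\in\mathbb Z}k\varphi_k^2=\int|B'||\psi|^2-\sum_{k\ge1}k\psi_k^2=\Delta-\sum_{k\ge1}k\psi_k^2 .$$
Let $P_-$ be the projection onto the negative Fourier indices. Since $P_-(Bg)=P_-(BP_-g)$ for all $g$,
$$\sum_{k<0}|k|\varphi_k^2=\sum_{l\ge0}\|P_-(Bz^l\bar\psi)\|_{L_2}^2\le\sum_{l\ge0}\|P_-(z^l\bar\psi)\|_{L_2}^2=\sum_{k\ge1}k\psi_k^2 .$$
Adding the two relations yields $J(\hat G)\le\Delta$.

On the whole circle, $|b_2'|\le|b'|\le n\frac{1+\mu}{1-\mu}\le3n$, and so $|B'|=2+2|b_2'|\le7n$. Each zero $\lambda$ of $b_2$ satisfies $1-|\lambda|^2\le(\ln n)/n$, as well as $|e^{\iu\omega}-\lambda|\ge\cos\omega$. On the half circle $\cos\omega>0$, this gives $|B'|\le(2+\ln n)/\cos^2\omega$. The mean of $-\ln\cos^2\omega$ over this half circle is $\ln4$. Therefore $\Delta^2\le28n(2+\ln n)$.
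\end{proof}

\end{document}
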